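# Inter-Cluster Interference as a Resource in Hierarchical Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchical federated learning with over-the-air aggregation, where $C$ clusters of $M$ users reach a parameter server with $K'$ antennas through intermediate servers, and no transmitter knows its current channel. Signals that leak between clusters are usually regarded as an impairment. We ask whether isolated clusters are really the best case, and answer the question for all schemes that process each model entry linearly. With isolated clusters, the server effectively averages at most $K'M$ users, for any number of clusters and cluster iterations. In a dense network with interference, the best scheme with $I$ cluster iterations averages $(1+o(1))K'(\ln C)^I$ users as $C\to\infty$. Moreover, $(1+o(1))\ln C/\ln\ln C$ cluster iterations are necessary and sufficient to approach the performance of error-free links, even with single-antenna servers and a fixed signal-to-noise ratio. The converse holds for every path-loss profile and allows network-wide knowledge of past channels. We also give the corresponding upper and lower bounds on the convergence rate.

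## I. Introduction

Much of the data used in machine learning is produced on mobile devices, and moving it to a data center costs both bandwidth and privacy. In federated learning (FL), the mobile users (MUs) keep their data and send model updates to a parameter server (PS), which averages them [1]. Averaging $D$ independent updates divides their variance by $D$, and this is the statistical reason to recruit many users.

With over-the-air (OTA) aggregation, the MUs transmit uncoded updates simultaneously and the channel adds them [2]. When the transmitters are blind, that is, have no current channel state information (CSI), a multi-antenna receiver can still estimate the average by correlating its input with the sum of the users' channels [3].

Aygün, Kazemi, Gündüz and Duman place this receiver at intermediate servers (ISs), each serving a cluster of MUs. Their first study [4] assumes that the clusters do not interfere. Their wireless hierarchical FL (W-HFL) scheme [5] includes inter-cluster interference and a second blind OTA hop from the ISs to the PS. They observe that more clusters improve their convergence bound, and that the best number of cluster iterations depends on the data. Inter-cluster interference appears as an error term in that bound, as it does in the stochastic-geometry analysis of [6]. Two-hop aggregation with CSI at the transmitters is optimized in [7].

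Superposition is known to help in decentralized averaging. It accelerates gossip when computation codes and local channel knowledge are available [8]. Other consensus protocols use orthogonal hierarchical transmissions [9], positive channel gains with a pilot normalization [10], or energy detection [11], [12]. Selecting nodes with strong channels is a classical way to gain received power [13], and it has been applied to computation in [14]. To our knowledge, none of these works determines how many users a blind hierarchy can average.

In this paper, we take the architecture of [5] and ask whether removing the inter-cluster interference would improve the best achievable performance. Our contributions are the following.

- We prove that a linear scheme with $I$ cluster iterations effectively averages at most $K'G^I$ of the $D=MC$ users. Here $G\approx(\sqrt K+\sqrt{\ln D})^2$, and $K$ and $K'$ are the numbers of antennas at an IS and at the PS. With isolated clusters, it averages at most $K'M$ users for every $I$.
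- We give an unbiased scheme that uses the interference to carry information between clusters. In dense networks it meets the converse asymptotically, including the leading constant. It approaches error-free performance after $(1+o(1))\ln C/\ln\ln C$ cluster iterations, which is optimal.
- For the converse, we prove two inequalities that compare random Gaussian combinations of arbitrary vectors with subsets of those vectors. An approximate comparison of the means was known under a stable-rank condition [15]. Our bound on the mean has constant one and needs no such condition, and we also bound exponential moments.

Section II gives the system model, and Section III describes the scheme. Section IV states the results, Section V evaluates an example, and Section VI concludes. The proofs are in the appendices.

## II. System Model

The goal is to minimize $F(\boldsymbol\theta)=\frac1D\sum_{j=1}^D F_j(\boldsymbol\theta)$, where $F_j$ is the loss of MU $j$. There are $C$ clusters, each with one IS and $M$ MUs, and $c(j)$ denotes the cluster of MU $j$. As in [5], the $2N$ real model entries are paired into $N$ complex ones, every node has one transmit antenna, and the downlinks are error-free. We describe the aggregation of one complex entry, whose value at MU $j$ is $x_j$. We write $[n]=\{1,\dots,n\}$, and $^*$ denotes the conjugate transpose.

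In cluster iteration $i\in[I]$, MU $j$ sends a symbol $X_j^i$, and antenna $k\in[K]$ of IS $c$ receives
$$
y^i_{c,k}=\sum_{j=1}^D h^i_{j,c,k}X^i_j+z^i_{c,k},\qquad h^i_{j,c,k}\sim\mathcal{CN}(0,\beta_{j,c}). \tag{1}
$$
Afterwards, IS $c$ sends a symbol $X_{IS,c}$, and antenna $k\in[K']$ of the PS receives
$$
y_{PS,k}=\sum_{c=1}^C h_{PS,c,k}X_{IS,c}+z_{PS,k},\qquad h_{PS,c,k}\sim\mathcal{CN}(0,\beta_{IS,c}). \tag{2}
$$
The noise samples are $\mathcal{CN}(0,\sigma_z^2)$, and all fading and noise variables are independent. The clusters are *isolated* if $\beta_{j,c}=0$ whenever $c\ne c(j)$.

A *linear scheme* follows three rules:

1. $X^i_j$ is a linear combination of $x_j$ and the symbols received earlier by IS $c(j)$.
2. $X_{IS,c}$ is a linear combination of the symbols received by IS $c$.
3. The output $\hat x$ is a linear combination of the symbols received by the PS.

The coefficients may be arbitrary functions of common randomness and of all channels already used anywhere in the network. Thus a transmitter lacks only the current and future channels. Nonlinear relaying and joint coding across model entries are outside this class, and we make no claim about them.

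The output has the form $\hat x=\mathbf w^*\mathbf x+\hat z$, where $\hat z$ is due to the channel noise. For independent inputs $x_j$ with zero mean and unit variance, we define the *effective number of users*
$$
D_{\rm eff}\triangleq\frac{|\mathbb E[\mathbf w^*\mathbf 1]|^2}{\mathbb E|\hat x|^2}. \tag{3}
$$
An exact average of $n$ users has $D_{\rm eff}=n$, and $D_{\rm eff}\le D$ always holds. A scheme is *unbiased* if $\mathbb E\mathbf w=\mathbf 1/D$. In that case its mean squared error for $\bar x=\frac1D\sum_jx_j$ equals $1/D_{\rm eff}-1/D$.

We let $D^\star$ be the supremum of $D_{\rm eff}$ over unbiased linear schemes in which, for the above inputs, every transmitted symbol has second moment at most $P$.

## III. Interference-Aided Hierarchical Federated Learning

### A. Cluster Aggregation

We group the cluster iterations into $J$ stages. Stage $i$ repeats the same transmission $I_i$ times, where $\sum_iI_i=I$, so each IS collects $K_i=I_iK$ observations. At the end of stage $i$, IS $r$ holds a value $x^i_r$, and a set $\mathcal A_i$ of $n_i$ clusters is selected. Initially, $\mathcal A_0=[D]$ and $x^0_j=x_j$.

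In stage $i$, each $m\in\mathcal A_{i-1}$ transmits $\sqrt{P^i_m}\,x^{i-1}_m$. For $i\ge2$, this is done by one designated MU of cluster $m$, which obtains the value on the downlink. The power multipliers $P^i_m$ are deterministic and are specified in Appendix D.

Let $\mathbf h_{m,r}\in\mathbb C^{K_i}$ and $\beta_{m,r}$ be the channel and the path gain from transmitter $m$ to receiver $r$, and let $\mathbf y_r$ be the received vector. Define
$$
\bar{\mathbf h}_r=\sum_{m\in\mathcal A_{i-1}}\sqrt{P^i_m}\,\mathbf h_{m,r},\qquad b^i_r=\sum_{m\in\mathcal A_{i-1}}P^i_m\beta_{m,r},\qquad A^i_{r,m}=\frac{P^i_m\beta_{m,r}}{b^i_r}.
$$
Each IS computes
$$
x^i_r=\frac{\bar{\mathbf h}_r^*\mathbf y_r}{\|\bar{\mathbf h}_r\|^2},\qquad \Gamma^i_r=\frac{\|\bar{\mathbf h}_r\|^2}{b^i_r}, \tag{4}
$$
and $\mathcal A_i$ consists of the $n_i$ ISs with the largest $\Gamma^i_r$.

This is the combiner of [3], [5] with a pilot normalization as in [10], except that the sum channel includes the transmitters of all clusters. The selection requires the ISs to compare one scalar each per channel realization. No comparison is needed when $n_i=C$.

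Let $\bar x^i_r=\sum_mA^i_{r,m}x^{i-1}_m$. Given the inputs and the earlier stages, the vectors $\bar{\mathbf h}_r$ and $\mathbf y_r-\bar x^i_r\bar{\mathbf h}_r$ are jointly circular Gaussian and uncorrelated, hence independent. It follows that
$$
x^i_r=\bar x^i_r+\zeta^i_r,\qquad \zeta^i_r=\frac{\xi^i_r}{\sqrt{\Gamma^i_r}}\Big(\sum_mA^i_{r,m}|x^{i-1}_m-\bar x^i_r|^2+\frac{\sigma_z^2}{b^i_r}\Big)^{1/2}. \tag{5}
$$
Here $\Gamma^i_r\sim\mathrm{Gamma}(K_i,1)$ and $\xi^i_r\sim\mathcal{CN}(0,1)$, and all these variables are independent of each other and of $\mathbf x$. Each stage therefore divides the disagreement among the transmitted values by about $\Gamma^i_r$, and the selection makes this factor large.

### B. Global Aggregation

The global aggregation is stage $J+1$. The transmitters are the ISs in $\mathcal A_J$, the only receiver is the PS, and $K_{J+1}=K'$. The PS computes (4) and outputs
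$$
\hat x=\varphi(\Gamma^{J+1}_{PS})\,x^{J+1}_{PS}, \tag{6}
$$
where $\mathbb E\varphi(\Gamma^{J+1}_{PS})=1$. Unless stated otherwise, $\varphi(\Gamma)=\Gamma/K'$.

## IV. Convergence Analysis

We first determine the effective number of users, and then relate it to the training loss.

**Theorem 1.** *For any path gains, powers and noise level, every linear scheme satisfies*
$$
D_{\rm eff}\le K'G^I,\qquad G\triangleq 9+\Big(\sqrt K+\sqrt{\ln\big(4D(1+K+\ln D)\big)}\Big)^2. \tag{7}
$$
*If the clusters are isolated, then $D_{\rm eff}\le K'M$ for every $I$, $K$ and $C$.*

*Proof:* See Appendix A. ∎

**Remark 1.** The bound $K'M$ is attained in the noiseless case when $C\ge K'$, $KI\ge M$, and the intra-cluster and IS-to-PS gains are positive. Each IS solves for its cluster average, and $K'$ randomly chosen ISs transmit. Sampling $K'$ clusters is therefore optimal in this case, however many clusters there are.

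**Assumption 1.** All $\beta_{j,c}$ and $\beta_{IS,c}$ lie in $[\beta_0,B\beta_0]$ for some $\beta_0>0$ and $B\ge1$.

This describes a dense network. It holds for the path-loss law $d^{-p}$ when all link distances $d$ are bounded above and bounded away from zero. For the scheme of Section III, define
$$
\varepsilon=\frac{B\sigma_z^2}{\beta_0P\min_in_i},\qquad \gamma_i=\max\Big\{K_i-1,\ \ln\frac{C+1}{n_i+1}\Big\},\qquad Q_i=\prod_{l=1}^i\frac{1+\varepsilon}{\gamma_l}. \tag{8}
$$

**Theorem 2.** *Let Assumption 1 hold. Suppose that $\varepsilon\le1$, $\gamma_i\ge4$ for all $i\in[J]$, and $B\sum_{i=1}^J1/n_i\le1/2$. Then the power multipliers can be chosen so that the scheme is unbiased, meets the power constraint, and satisfies*
$$
\frac1{D_{\rm eff}}\le\frac{(1+\varepsilon)Q_J}{K'}+\frac{12B^2}{D}+12B\sum_{i=1}^J\frac{Q_i}{n_i}. \tag{9}
$$

*Proof:* See Appendix D. ∎

In the next two corollaries, Assumption 1 holds and $C\to\infty$, while $M$, $K'$, $\beta_0$, $B$, $P$ and $\sigma_z^2$ are fixed. All corollaries are proved in Appendix E.

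**Corollary 1.** *Let $I\ge1$ be fixed. If $K$ is fixed, then*
$$
D^\star=(1+o(1))\,K'(\ln C)^I.
$$
*If instead $K$ grows so that $\ln C=o(K)$ and $K^I=o(C)$, then $D^\star=(1+o(1))K'K^I$, and this is attained without selection.*

**Corollary 2.** *Let $K\ge1$ be fixed, and let $I=(\alpha+o(1))\ln C/\ln\ln C$ for a constant $\alpha>0$. Then*
$$
D^\star=\begin{cases}D^{\alpha+o(1)}, & \alpha\le1,\\ (1-o(1))\,D, & \alpha>1.\end{cases}
$$

**Remark 2.** With $M$ and $K'$ fixed, inter-cluster interference is necessary for $D_{\rm eff}$ to grow without bound in $C$. In a dense network, each cluster iteration multiplies the optimal $D_{\rm eff}$ by the same factor. Unlike the power gain in [13], the factor $\ln C$ remains when $\sigma_z=0$. The selected ISs are those whose random combinations happen to be well aligned with the average.

**Assumption 2.** $F$ is $L$-smooth and $\mu$-strongly convex, with minimum $F^\star$. The MUs' mini-batch gradients are independent and unbiased for $\nabla F$, and each complex entry has variance at most $\sigma^2$.

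**Corollary 3.** *(a) Let Assumption 2 hold. Aggregate the mini-batch gradients, in units of $\sigma$, by the scheme of Section III with $\mathbb E\varphi^2\le2$. Use the step sizes $\eta(t)=2/(\mu(t+t_0))$, where $t_0=4L/\mu$. After $T$ global iterations,*
$$
\mathbb E F(\boldsymbol\theta(T))-F^\star\le\frac{t_0^2\,(F(\boldsymbol\theta(0))-F^\star)}{(T+t_0)^2}+\frac{2LN\sigma^2}{\mu^2D_{\rm eff}\,(T+t_0)}. \tag{10}
$$

*(b) Consider the sample loss $\frac12\|\boldsymbol\theta-\mathbf u\|^2$, where each MU draws $n$ fresh samples $\mathbf u\sim\mathcal{CN}(\boldsymbol\theta^\star,n\sigma^2\mathbf I)$ per global iteration. Suppose that each global iteration applies a linear scheme to each entry of its fresh samples. The MUs may combine their $n$ samples in any linear way, and terms known to the PS may be added to any signal. Then every estimate $\boldsymbol\theta(T)$ formed by the PS, linear or not, satisfies*
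$$
\sup_{\boldsymbol\theta^\star}\ \big[\mathbb E F(\boldsymbol\theta(T))-F^\star\big]\ge\frac{N\sigma^2}{2TK'G^I}. \tag{11}
$$
*For isolated clusters, $G^I$ can be replaced by $M$.*

**Remark 3.** The task in part (b) satisfies Assumption 2 with $L=\mu=1$. On this task, the class in part (b) includes W-HFL with any number of local stochastic gradient steps and cluster iterations. In the regimes of Corollary 1, the leading terms of (10) and (11) agree up to an absolute constant. Part (a) keeps the power multipliers of Theorem 2, so the mean gradient adds to the transmit power a term proportional to $\|\nabla F\|^2$, which vanishes as training converges.

## V. Numerical Results

In this section, we evaluate exact expressions for a noiseless network in which all nonzero path gains are equal. No simulation is involved.

For W-HFL with $I=1$, the Gaussian fourth-moment formula gives
$$
\frac1{D_{\rm eff}}=\Big(\frac1C+\frac1{K'}\Big)\Big(\frac1M+\frac{C_0}K\Big),
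$$
where $C_0=1$ for isolated clusters and $C_0=C$ when every IS hears every MU.

For the proposed scheme in the latter network, take $I_i=1$, $n_i=C$ and $\varphi\equiv1$. By (5), the expected empirical variance of the values after stage $i$ is $V_i=(1-\frac1D)\big(\frac{1-1/C}{K-1}\big)^i$, and
$$
\frac1{D_{\rm eff}}=\frac1D+\frac1{C-1}\sum_{i=1}^IV_i+\frac{V_I}{K'-1}.
$$
For $C=100$, $M=5$, $K=32$ and $K'=4$, we obtain the following values.

| Network | Scheme | $D_{\rm eff}$ |
|---|---|---|
| Isolated | W-HFL, $I=1$ | 16.6 |
| Isolated | Best linear scheme, any $I$ | 20 |
| Interfering | W-HFL, $I=1$ | 1.2 |
| Interfering | Proposed, $I=1$ | 77 |
| Interfering | Proposed, $I=2$ | 374 |
| Interfering | Proposed, $I=3$ | 427 |
| Error-free links | Exact average | 500 |

Interference removes almost all of the averaging gain when it is treated as noise. When it is used, two cluster iterations recover about three quarters of the error-free value.

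## VI. Conclusions

We have determined how many users a blind OTA hierarchy can average with linear, entry-by-entry processing. Isolated clusters limit this number to $K'M$. In a dense network with a fixed number of antennas, it is asymptotically $K'(\ln C)^I$, and it approaches the total number of users after about $\ln C/\ln\ln C$ cluster iterations. The converse holds for every geometry, but we have shown it to be tight only for bounded path-gain ratios. Extended networks, nonlinear relaying and coding across model entries are not settled here.

## Appendix A: Proof of Theorem 1

Let $\Pi_{\mathcal V}$ denote the orthogonal projection onto a subspace $\mathcal V$. Fix a vector $\mathbf a$. For a finite family of deterministic vectors $\{\mathbf u_j\}$, let $\Pi_{\mathcal S}$ be the projection onto $\mathrm{span}\{\mathbf u_j:j\in\mathcal S\}$. For $\Delta\ge0$ and $\kappa>0$, we call the family *$(\Delta,\kappa)$-limited* if
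$$
\|\Pi_{\mathcal S}\mathbf a\|^2\le\Delta+\kappa|\mathcal S|\quad\text{for all }\mathcal S.
$$
A *$K$-antenna observation* of the family consists of the $K$ vectors $\sum_j\sqrt{\beta_j}\,g_{j,k}\mathbf u_j$, where the $\beta_j\ge0$ are arbitrary and the $g_{j,k}$ are i.i.d. $\mathcal{CN}(0,1)$.

We write $\mathbf R(\boldsymbol\Sigma)=\boldsymbol\Sigma(\mathbf I+\boldsymbol\Sigma)^{-1}$. We let $\mathsf e_k$ be the $k$-th elementary symmetric polynomial, and $\boldsymbol\lambda_{-l}$ the list $\boldsymbol\lambda$ without its $l$-th entry. The first lemma follows from the known formula for the mean projection under determinantal sampling [16]. We include the short proof.

**Lemma 1.** *Let $\{\mathbf u_j\}$ be $(\Delta,\kappa)$-limited, and let $\boldsymbol\Sigma=\sum_j\beta_j\mathbf u_j\mathbf u_j^*$ with $\beta_j\ge0$. Let $\lambda_1,\dots,\lambda_r$ be its positive eigenvalues, and let $a_l$ be the coordinates of $\mathbf a$ along corresponding orthonormal eigenvectors. Then*
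$$
\sum_{l=1}^r|a_l|^2\lambda_l\,\mathsf e_{k-1}(\boldsymbol\lambda_{-l})\le(\Delta+\kappa k)\,\mathsf e_k(\boldsymbol\lambda),\quad k\in[r], \tag{12}
$$
$$
\mathbf a^*\mathbf R(\boldsymbol\Sigma)\mathbf a\le\Delta+\kappa\operatorname{tr}\mathbf R(\boldsymbol\Sigma). \tag{13}
$$

*Proof:* Let $\mathbf U$ have columns $\sqrt{\beta_j}\mathbf u_j$, and put $\omega_{\mathcal S}=\det(\mathbf U_{\mathcal S}^*\mathbf U_{\mathcal S})\ge0$. We evaluate $\det(\mathbf I+z\mathbf U^*(\mathbf I+y\mathbf a\mathbf a^*)\mathbf U)$ once by principal minors and once by the matrix determinant lemma. This gives
$$
\sum_{\mathcal S}z^{|\mathcal S|}\omega_{\mathcal S}\big(1+y\|\Pi_{\mathcal S}\mathbf a\|^2\big)=\det(\mathbf I+z\boldsymbol\Sigma)\big(1+y\,\mathbf a^*\mathbf R(z\boldsymbol\Sigma)\mathbf a\big).
$$
Comparing coefficients, we find that $\mathsf e_k(\boldsymbol\lambda)=\sum_{|\mathcal S|=k}\omega_{\mathcal S}$ and that the left side of (12) equals $\sum_{|\mathcal S|=k}\omega_{\mathcal S}\|\Pi_{\mathcal S}\mathbf a\|^2$. This proves (12). Summing over $k$ and dividing by $\det(\mathbf I+\boldsymbol\Sigma)$ gives (13). ∎

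**Lemma 2.** *Let $\mathcal V$ be spanned by at most $s$ independent $K$-antenna observations of a $(\Delta,\kappa)$-limited family, each with its own gains. If $\nu,\chi>0$ and $\psi\triangleq(1+\chi)\nu\kappa<1$, then*
$$
\mathbb E\,e^{\nu\|\Pi_{\mathcal V}\mathbf a\|^2}\le e^{(1+\chi)\nu\Delta}\Big[\frac{1+1/\chi}{(1-\psi)^K}\Big]^s.
$$

*Proof:* See Appendix B. ∎

**Lemma 3.** *If $\mathcal V$ is spanned by one $K'$-antenna observation of a $(0,\kappa)$-limited family, then $\mathbb E\|\Pi_{\mathcal V}\mathbf a\|^2\le\kappa K'$.*

*Proof:* See Appendix C. ∎

We now take $\mathbf a=\mathbf 1$. Every symbol in a linear scheme equals $\mathbf u^*\mathbf x$ plus a term due to noise, and we call $\mathbf u$ its vector. Let $\mathcal W^i_j$ be spanned by the $j$-th coordinate vector and by the vectors received at IS $c(j)$ in cluster iterations $1,\dots,i$. For $\mathcal S\subseteq[D]$, define
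$$
\mathcal W^i_{\mathcal S}=\sum_{j\in\mathcal S}\mathcal W^i_j,\qquad f_i(\mathcal S)=\|\Pi_{\mathcal W^i_{\mathcal S}}\mathbf 1\|^2,\qquad\kappa_i=\max_{\mathcal S\ne\emptyset}\frac{f_i(\mathcal S)}{|\mathcal S|}.
$$
Note that $\kappa_0=1$.

**Lemma 4.** $\mathbb E\kappa_i\le G\,\mathbb E\kappa_{i-1}$.

*Proof:* Condition on the common randomness and on the channels before iteration $i$, and write $\kappa=\kappa_{i-1}$. The transmitted vectors $\mathbf u_j\in\mathcal W^{i-1}_j$ are then deterministic, and the ISs receive independent $K$-antenna observations of them.

Fix $\mathcal S$ with $|\mathcal S|=s$. Let $\tilde{\mathbf u}_j$ be the component of $\mathbf u_j$ orthogonal to $\mathcal W^{i-1}_{\mathcal S}$. For any $\mathcal T\subseteq[D]$, the projection of $\mathbf 1$ onto $\mathrm{span}\{\tilde{\mathbf u}_j:j\in\mathcal T\}$ has squared norm at most $f_{i-1}(\mathcal S\cup\mathcal T)-f_{i-1}(\mathcal S)$. Hence $\{\tilde{\mathbf u}_j\}$ is $(\Delta,\kappa)$-limited with $\Delta=\kappa s-f_{i-1}(\mathcal S)\ge0$.

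We have $f_i(\mathcal S)=f_{i-1}(\mathcal S)+\|\Pi_{\mathcal V}\mathbf 1\|^2$, where $\mathcal V$ is spanned by at most $s$ independent observations of $\{\tilde{\mathbf u}_j\}$. Since $\nu f_{i-1}(\mathcal S)+(1+\chi)\nu\Delta\le\psi s$, Lemma 2 gives
$$
\mathbb E\,e^{\nu f_i(\mathcal S)}\le\Lambda^s,\qquad\Lambda=\frac{e^\psi(1+1/\chi)}{(1-\psi)^K}.
$$
By Markov's inequality and a union bound over $\mathcal S$, for $y\ge0$,
$$
\Pr\{\nu\kappa_i>\ln(D\Lambda)+y\}\le\sum_{s\ge1}\frac{e^{-sy}}{s!}.
$$
The right side integrates to $\sum_{s\ge1}1/(s\cdot s!)<\ln4$, so $\nu\,\mathbb E\kappa_i\le\ln(4D\Lambda)$. Put $\ell=\ln(4D(1+1/\chi))$. Using $-\ln(1-\psi)\le\psi/(1-\psi)$, we obtain
$$
\frac{\mathbb E\kappa_i}{\kappa}\le(1+\chi)\Big(1+\frac\ell\psi+\frac K{1-\psi}\Big).
$$
Take $\chi=1/(K+\ln D)\le1$, and choose $\nu$ so that $\psi=\sqrt\ell/(\sqrt\ell+\sqrt K)$. The second factor becomes $1+(\sqrt K+\sqrt\ell)^2$. Its product with $\chi$ is at most
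$$
\chi(1+2K+2\ell)=2+\chi\big(1+2\ln4+2\ln(1+1/\chi)\big)\le8.
$$
The ratio is therefore at most $G$, and removing the conditioning proves the lemma. ∎

Let $\mathcal V$ now be the span of the vectors received by the PS. Since $\mathbf w\in\mathcal V$ and $\mathbb E|\hat x|^2\ge\mathbb E\|\mathbf w\|^2$, the Cauchy–Schwarz inequality gives $D_{\rm eff}\le\mathbb E\|\Pi_{\mathcal V}\mathbf 1\|^2$.

The vector sent by IS $c$ lies in $\mathcal W^I_j$ for any MU $j$ of cluster $c$, so the vectors sent by the ISs are $(0,\kappa_I)$-limited. Applying Lemma 3 conditionally on the cluster iterations, and then Lemma 4, we get
$$
D_{\rm eff}\le\mathbb E\|\Pi_{\mathcal V}\mathbf 1\|^2\le K'\,\mathbb E\kappa_I\le K'G^I. \tag{14}
$$
If the clusters are isolated, the vector of IS $c$ is supported on the $M$ coordinates of its cluster. These vectors are then $(0,M)$-limited, and Lemma 3 gives the bound $K'M$. ∎

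## Appendix B: Proof of Lemma 2

The Gram determinant of any subfamily of the observed vectors is a polynomial in Gaussian variables, so it is either identically zero or almost surely positive. Fix a maximal subfamily of the second kind. It is almost surely a basis of $\mathcal V$. If it is empty, the lemma is trivial. Otherwise, let $\mathbf V$ have these $n\le sK$ vectors as columns. They form $s'\le s$ nonempty independent groups, one per observation, with i.i.d. columns within each group.

For $\boldsymbol\alpha\in\mathbb C^n$, define
$$
Z(\boldsymbol\alpha,\mathbf b)=\pi^{-n}\,\mathbb E\Big[\det(\mathbf V^*\mathbf V)\,e^{-\|\mathbf V\boldsymbol\alpha\|^2+2\operatorname{Re}\mathbf b^*\mathbf V\boldsymbol\alpha}\Big].
$$
The determinant is the Jacobian of $\boldsymbol\alpha\mapsto\mathbf V\boldsymbol\alpha$. A Gaussian integral over $\mathcal V$ and Tonelli's theorem therefore give
$$
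\int Z(\boldsymbol\alpha,\mathbf b)\,d\boldsymbol\alpha=\mathbb E\,e^{\|\Pi_{\mathcal V}\mathbf b\|^2},\qquad\int Z(\boldsymbol\alpha,\mathbf 0)\,d\boldsymbol\alpha=1. \tag{15}
$$
We bound the first integrand by a dilation of the second.

*1) Completing the square:* Fix $\boldsymbol\alpha$, and let $\boldsymbol\alpha_c$ be its part in group $c$. A unitary mixing of the columns within a group preserves both the law of $\mathbf V$ and the determinant. We may thus assume that $\boldsymbol\alpha_c=(\|\boldsymbol\alpha_c\|,0,\dots,0)$.

Let $\mathbf g$ collect the standard Gaussian coefficients of the first column of every group. Then $\mathbf V\boldsymbol\alpha=\mathbf T\mathbf g$ for a deterministic matrix $\mathbf T$ with
$$
\mathbf T\mathbf T^*=\sum_j\Big(\sum_c\|\boldsymbol\alpha_c\|^2\beta_{j,c}\Big)\mathbf u_j\mathbf u_j^*.
$$
In particular, (13) applies to $\mathbf R\triangleq\mathbf R(\mathbf T\mathbf T^*)$.

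By the Cauchy–Binet formula, $\det(\mathbf V^*\mathbf V)=\sum_p|p(\mathbf g)|^2$, where $p$ runs over the $n\times n$ minors of $\mathbf V$. Given the remaining columns, each $p$ is a holomorphic homogeneous polynomial of degree $s'$. Put $\mathbf Q=(\mathbf I+\mathbf T^*\mathbf T)^{-1}$ and $\mathbf m=\mathbf Q^{1/2}\mathbf T^*\mathbf b$, so that $\|\mathbf m\|^2=\mathbf b^*\mathbf R\mathbf b$. Completing the square in $\mathbf g$ gives
$$
Z(\boldsymbol\alpha,\mathbf b)=\pi^{-n}\det(\mathbf Q)\,e^{\|\mathbf m\|^2}\sum_p\mathbb E\big|p\big(\mathbf Q^{1/2}(\mathbf g+\mathbf m)\big)\big|^2. \tag{16}
$$

*2) Removing the shift:* Let $q$ be a holomorphic homogeneous polynomial of degree $s'$. Rotate the coordinates so that $\mathbf m=(m,0,\dots,0)$, and write $q(\mathbf g)=\sum_{k\le s'}g_1^kq_k(g_2,g_3,\dots)$. The $q_k$ are homogeneous of different degrees, so the summands are orthogonal both before and after the shift. Moreover,
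$$
\frac{\mathbb E|g_1+m|^{2k}}{\mathbb E|g_1|^{2k}}=\sum_{l=0}^k\binom kl\frac{|m|^{2l}}{l!}\le(1+1/\chi)^s\,e^{\chi|m|^2},
$$
because $\binom kl\chi^{-l}\le(1+1/\chi)^s$. Applying this to $q(\mathbf g)=p(\mathbf Q^{1/2}\mathbf g)$ in (16), we obtain
$$
Z(\boldsymbol\alpha,\mathbf b)\le(1+1/\chi)^s\,e^{(1+\chi)\mathbf b^*\mathbf R\mathbf b}\,Z(\boldsymbol\alpha,\mathbf 0). \tag{17}
$$

*3) Dilation:* Replacing $\boldsymbol\alpha$ by $\sqrt{1-\psi}\,\boldsymbol\alpha$ replaces $\mathbf Q$ by $\mathbf Q'=(\mathbf I+(1-\psi)\mathbf T^*\mathbf T)^{-1}\succeq\mathbf Q$. Adding an independent centered circular Gaussian vector to the argument of a holomorphic polynomial leaves its conditional mean unchanged. By Jensen's inequality, it follows that $\mathbb E|p(\mathbf Q'^{1/2}\mathbf g)|^2\ge\mathbb E|p(\mathbf Q^{1/2}\mathbf g)|^2$. In addition,
$$
\frac{\det\mathbf Q'}{\det\mathbf Q}=\frac1{\det(\mathbf I-\psi\mathbf R)}\ge e^{\psi\operatorname{tr}\mathbf R}.
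$$
Hence
$$
e^{\psi\operatorname{tr}\mathbf R}\,Z(\boldsymbol\alpha,\mathbf 0)\le Z(\sqrt{1-\psi}\,\boldsymbol\alpha,\mathbf 0). \tag{18}
$$

Take $\mathbf b=\sqrt\nu\,\mathbf a$. By (13), the exponent in (17) is at most $(1+\chi)\nu\Delta+\psi\operatorname{tr}\mathbf R$. Together with (18), this gives
$$
Z(\boldsymbol\alpha,\sqrt\nu\,\mathbf a)\le(1+1/\chi)^se^{(1+\chi)\nu\Delta}\,Z(\sqrt{1-\psi}\,\boldsymbol\alpha,\mathbf 0).
$$
By (15), the last factor integrates to $(1-\psi)^{-n}\le(1-\psi)^{-sK}$, and the lemma follows. ∎

## Appendix C: Proof of Lemma 3

The observed vectors are i.i.d. $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ as in Lemma 1. If its rank $r$ is at most $K'$, then $\mathcal V$ lies in the span of $r$ of the $\mathbf u_j$, and we are done. Assume that $r>K'$.

In the eigenbasis of $\boldsymbol\Sigma$, the matrix of observed vectors has rows $\sqrt{\lambda_l}\,\mathbf g_l^*$, where the $\mathbf g_l\in\mathbb C^{K'}$ are independent standard Gaussian vectors. By phase invariance, $\mathbb E\Pi_{\mathcal V}$ is diagonal. By the Sherman–Morrison formula, its diagonal entries are
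$$
p_l=\mathbb E\frac{\lambda_lq_l}{1+\lambda_lq_l},\qquad q_l=\mathbf g_l^*\Big(\sum_{m\ne l}\lambda_m\mathbf g_m\mathbf g_m^*\Big)^{-1}\mathbf g_l.
$$
The law of $q_l$ is the noiseless case of the formula of Gao, Smith and Clark [17] for optimum combining with $K'$ antennas and $r-1\ge K'$ Rayleigh interferers:
$$
\Pr\{q_l>z\}=\frac{\sum_{k=0}^{K'-1}\mathsf e_k(\boldsymbol\lambda_{-l})z^k}{\prod_{m\ne l}(1+z\lambda_m)}. \tag{19}
$$

Under $\Pr_z$, let $Y_1,\dots,Y_r$ be independent Bernoulli variables with means $z\lambda_l/(1+z\lambda_l)$. Put $Y=\sum_lY_l$ and $\phi(k)=\min\{k,K'\}$. The right side of (19) equals $\Pr_z\{Y-Y_l<K'\}$, so
$$
p_l=\int_0^\infty\frac{\lambda_l}{(1+z\lambda_l)^2}\Pr\nolimits_z\{Y-Y_l<K'\}\,dz=\int_0^\infty\operatorname{Cov}_z\big(Y_l,\phi(Y)\big)\frac{dz}z.
$$
The probability $\Pr_z\{Y_l=1\mid Y=k\}=\lambda_l\mathsf e_{k-1}(\boldsymbol\lambda_{-l})/\mathsf e_k(\boldsymbol\lambda)$ does not depend on $z$. Consequently,
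$$
p_l=\sum_{k=1}^rc_k\frac{\lambda_l\mathsf e_{k-1}(\boldsymbol\lambda_{-l})}{\mathsf e_k(\boldsymbol\lambda)},\qquad c_k=\int_0^\infty\Pr\nolimits_z\{Y=k\}\big(\phi(k)-\mathbb E_z\phi(Y)\big)\frac{dz}z. \tag{20}
$$
These integrals converge, since the factor multiplying $dz/z$ is $O(z)$ at zero and $O(1/z)$ at infinity.

Every $c_k$ is nonnegative. This is clear for $k\ge K'$. For $1\le k<K'$, we have $\phi(k)-\mathbb E_z\phi(Y)\ge k-\mathbb E_zY$, and therefore
$$
c_k\ge\int_0^\infty\Pr\nolimits_z\{Y=k\}(k-\mathbb E_zY)\frac{dz}z=\int_0^\infty\frac d{dz}\Pr\nolimits_z\{Y=k\}\,dz=0.
$$
Summing (20) over $l$ gives $\sum_kkc_k=\operatorname{tr}\mathbb E\Pi_{\mathcal V}=K'$. Finally, (12) with $\Delta=0$ yields
$$
\mathbb E\|\Pi_{\mathcal V}\mathbf a\|^2=\sum_l|a_l|^2p_l\le\kappa\sum_kkc_k=\kappa K'. \qquad ∎
$$

## Appendix D: Proof of Theorem 2

The variables $\Gamma^i_r$ are independent, and identically distributed within each stage. The selected sets are therefore independent and uniformly distributed, whatever the powers are. Let $\mathbb E'$ denote expectation given all these sets.

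In each stage $i\ge2$, all transmitters use the same power multiplier. The row-stochastic matrix $\mathbf A^i=(A^i_{r,m})$ then depends only on the path gains and the selected sets, and
$$
\frac1{Bn_{i-1}}\le A^i_{r,m}\le\frac B{n_{i-1}},\qquad i\ge2. \tag{21}
$$
In products of these matrices, we keep the rows of $\mathbf A^i$ indexed by $\mathcal A_i$.

**Lemma 5.** *There are first-stage multipliers $P^1_j\in[P/B,P]$ such that $\mathbb E[\mathbf A^{J+1}\cdots\mathbf A^1]=\mathbf 1^*/D$. They satisfy $A^1_{r,j}\le B^2/D$.*

*Proof:* This is Sinkhorn's matrix scaling [18]. Extend the probability vector $\mathbf A^{J+1}\cdots\mathbf A^2$ by zeros to $[C]$, and let $(\pi_c)$ be its mean. The function $\sum_c\pi_c\ln\sum_j\beta_{j,c}e^{y_j}$ is at least $\ln\beta_0+\max_jy_j$, so it has a minimizer on the hyperplane $\sum_jy_j=0$. At the minimizer, its partial derivatives are equal, and they sum to one.

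Take $P^1_j\propto e^{y_j}$ with $\max_jP^1_j=P$. Then $\sum_c\pi_cA^1_{c,j}=1/D$, as required. This identity can be written as $1/P^1_j=D\sum_c\pi_c\beta_{j,c}/b^1_c$, so any two multipliers differ by a factor of at most $B$. Thus $b^1_r\ge D\beta_0P/B$, and $A^1_{r,j}\le B^2/D$ follows. ∎

**Lemma 6.** *For $r\in\mathcal A_i$, we have $\mathbb E'[1/\Gamma^i_r]\le1/\gamma_i$.*

*Proof:* Write $n=n_i$. By symmetry, the left side is the expected average of $1/\Gamma$ over the $n$ largest of $C$ independent $\mathrm{Gamma}(K_i,1)$ variables. For $K_i\ge2$, this is at most the expected average over all of them, which is $1/(K_i-1)$.

For $n<C$, the $n$-th largest variable stochastically dominates the $n$-th largest of $C$ unit exponentials. By Rényi's representation, the latter is a sum of independent exponentials with means $1/n,\dots,1/C$. Its reciprocal has mean
$$
\int_0^\infty\prod_{l=n}^C\frac1{1+z/l}\,dz\le\int_0^\infty(1+z/n)^{-\sum_{l=n}^Cn/l}\,dz=\Big(\sum_{l=n+1}^C\frac1l\Big)^{-1},
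$$
where we used $1+z/l\ge(1+z/n)^{n/l}$. The last sum is at least $\ln\frac{C+1}{n+1}$. ∎

Put $q_i=(1+\varepsilon)/\gamma_i\le1/2$. Starting from $v_0=1$ and $\rho_0=B^2/D$, define
$$
d_i=q_iv_{i-1},\qquad v_i=\rho_{i-1}+d_i,\qquad\rho_i=\rho_{i-1}+\frac{Bd_i}{n_i}. \tag{22}
$$
In stage $i\ge2$, use the power multiplier $P/v_{i-1}$. Then $\sigma_z^2/b^i_r\le\varepsilon v_{i-1}$ in every stage, including the first.

Iterating (5) gives
$$
x^i_r=\sum_j(\mathbf A^i\cdots\mathbf A^1)_{r,j}\,x_j+\sum_{l=1}^{i-1}\sum_{m\in\mathcal A_l}(\mathbf A^i\cdots\mathbf A^{l+1})_{r,m}\,\zeta^l_m+\zeta^i_r. \tag{23}
$$
Under $\mathbb E'$, the coefficients are deterministic. The terms are uncorrelated, because each $\zeta$ carries its own independent zero-mean factor $\xi$. The coefficients in the first sum form a probability vector with entries at most $B^2/D$. For each $l$, those in the second sum form a probability vector with entries at most $B/n_l$. The squared norms of these vectors obey the same bounds.

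We claim that for $i\in[J]$ and $r\in\mathcal A_i$,
$$
\mathbb E'|\bar x^i_r|^2\le\rho_{i-1},\qquad\mathbb E'|\zeta^i_r|^2\le d_i,\qquad\mathbb E'|x^i_r|^2\le v_i. \tag{24}
$$
Assume this for the earlier stages. The first bound follows from (23). For the second, the weighted variance in (5) is at most $\sum_mA^i_{r,m}|x^{i-1}_m|^2$, and it is independent of $\Gamma^i_r$ given the selected sets. Lemma 6 then gives $\mathbb E'|\zeta^i_r|^2\le(1+\varepsilon)v_{i-1}/\gamma_i=d_i$. The third bound is the sum of the first two.

The power constraint follows from (24). Unbiasedness follows from (6), (23) and Lemma 5.

It remains to solve (22). Induction gives
$$
v_i\le Q_i+2\rho_J,\qquad d_i\le Q_i+2q_i\rho_J\le Q_i+\rho_J. \tag{25}
$$
With $\delta=B\sum_i1/n_i\le1/2$, summing the increments of $\rho_i$ yields
$$
(1-\delta)\rho_J\le\frac{B^2}D+B\sum_{i=1}^J\frac{Q_i}{n_i}. \tag{26}
$$
At the PS, $\mathbb E\varphi^2=1+1/K'$ and $\mathbb E[\varphi^2/\Gamma]=1/K'$. Applying (5) and (23) once more, we obtain
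$$
\mathbb E|\hat x|^2\le\Big(1+\frac1{K'}\Big)\rho_J+\frac{(1+\varepsilon)v_J}{K'}\le\frac{(1+\varepsilon)Q_J}{K'}+6\rho_J.
$$
Substituting (26) proves (9). ∎

## Appendix E: Proofs of the Corollaries

### A. Proof of Corollary 1

We have $G=(1+o(1))\ln C$ in the first regime and $G=(1+o(1))K$ in the second. Theorem 1 gives both upper bounds.

For the lower bounds, let $I_i=1$. In the first regime, take $n_i=\lceil(\ln C)^I\rceil$. Then $\varepsilon\to0$, $\gamma_i=(1+o(1))\ln C$, and the last two terms of (9) are $O((\ln C)^{-I-1})$. In the second regime, take $n_i=C$. Then $\varepsilon\to0$, $\gamma_i=K-1$, and those two terms are $O(1/C)=o(K^{-I})$. In both cases the first term of (9) dominates. ∎

### B. Proof of Corollary 2

Theorem 1 gives $D^\star\le\min\{D,C^{\alpha+o(1)}\}$.

For $\alpha\le1$, take $I_i=1$ and $n_i=\lfloor Ce^{-i-4}\rfloor$. Then $\min_in_i=C^{1-o(1)}$ and $\gamma_i\ge i+3$, so Theorem 2 applies for large $C$, with $Q_i\le2^i/i!$. Hence $\sum_iQ_i/n_i=O(1/C)$ and $Q_I\le C^{-\alpha+o(1)}$. The claim follows from (9).

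For $\alpha>1$, let $\omega=\lfloor\ln\ln C\rfloor$. Begin with $\omega$ stages having $I_i=\omega$ and $n_i=C$. Use the remaining $I-\omega^2$ cluster iterations as single-iteration stages with $n_{\omega+i}=\lfloor Ce^{-i-4}\rfloor$. Then $\varepsilon$, $\delta$, $q_1$ and $q_J$ all tend to zero. Also $\sum_{i\le\omega}Q_i\le2q_1$ and $Q_{\omega+i}\le q_12^i/i!$, so $\sum_iQ_i/n_i$ and $Q_J$ are both $o(1/D)$. By (25) and (26),
$$
\rho_J-\rho_0=o(1/D),\qquad d_J=o(1/D),\qquad v_J=O(1/D). \tag{27}
$$

The matrices $\mathbf A^1,\dots,\mathbf A^\omega$ are deterministic. By (21), each of $\mathbf A^2,\dots,\mathbf A^\omega$ multiplies the difference between the largest and smallest entries of a real vector by at most $1-1/B$. The entries of column $j$ of $\mathbf A^\omega\cdots\mathbf A^1$ therefore lie in a deterministic interval of length at most $(1-1/B)^{\omega-1}B^2/D=o(1/D)$.

Later stages form convex combinations, so their weights on $x_j$ stay in this interval. By Lemma 5, the interval contains $1/D$. Thus (23) and (27) give
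$$
\mathbb E'|x^J_r-\bar x|^2=o(1/D),
$$
uniformly over $r\in\mathcal A_J$ and over the selected sets.

At the PS, the weighted mean in (5) now has second moment $(1+o(1))/D$. The weighted variance has mean $o(1/D)$, and $\sigma_z^2/b^{J+1}_{PS}\le\varepsilon v_J=o(1/D)$. Fix $\Gamma_0>0$, and take $\varphi(\Gamma)=\mathbb 1\{\Gamma\ge\Gamma_0\}/\Pr\{\Gamma\ge\Gamma_0\}$. The scheme remains unbiased, and
$$
\limsup_{C\to\infty}D\,\mathbb E|\hat x|^2\le\frac1{\Pr\{\Gamma\ge\Gamma_0\}}.
$$
Letting $\Gamma_0\to0$ proves that $D^\star/D\to1$. ∎

### C. Proof of Corollary 3

(a) Apart from the noise, the combiner (4) maps equal inputs to their common value. Hence $\mathbf w^*\mathbf 1=\varphi(\Gamma^{J+1}_{PS})$. The aggregated gradient $\hat{\mathbf g}$ is therefore unbiased, and
$$
\mathbb E\|\hat{\mathbf g}\|^2\le2\|\nabla F\|^2+N\sigma^2/D_{\rm eff}.
$$
The rest is the standard stochastic gradient argument [19]. Let $\Delta_t=\mathbb EF(\boldsymbol\theta(t))-F^\star$. Smoothness, $\eta(t)\le1/(2L)$ and $\|\nabla F\|^2\ge2\mu(F-F^\star)$ give
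$$
\Delta_{t+1}\le(1-\mu\eta(t))\Delta_t+\frac{L\eta^2(t)N\sigma^2}{2D_{\rm eff}}.
$$
With $u=t+t_0$, the bound (10) follows by induction from $(1-2/u)u^{-2}\le(u+1)^{-2}$ and $(u-1)u^{-2}\le(u+1)^{-1}$.

(b) Fix one model entry. Apply Appendix A in $\mathbb C^{nD}$, with $\mathcal W^0_j$ spanned by the $n$ coordinates of MU $j$. The only change is that $\kappa_0=n$. By (14), the span $\mathcal V_t$ received by the PS in global iteration $t$ satisfies $\mathbb E\|\Pi_{\mathcal V_t}\mathbf 1\|^2\le nK'G^I$. For isolated clusters, the bound is $nK'M$.

Reveal all channels, channel noise and common randomness to the PS. After removing the known terms, it observes the projection onto $\mathcal V_t$ of a $\mathcal{CN}(\theta^\star\mathbf 1,n\sigma^2\mathbf I)$ vector, where $\mathcal V_t$ is independent of the samples. Under independent $\mathcal{CN}(0,\sigma_0^2)$ priors on the entries of $\boldsymbol\theta^\star$, the posterior variance of this entry is
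$$
\Big(\frac1{\sigma_0^2}+\frac1{n\sigma^2}\sum_{t=1}^T\|\Pi_{\mathcal V_t}\mathbf 1\|^2\Big)^{-1}.
$$
By Jensen's inequality, its mean is at least $(\sigma_0^{-2}+TK'G^I/\sigma^2)^{-1}$. Since $F(\boldsymbol\theta)-F^\star=\frac12\|\boldsymbol\theta-\boldsymbol\theta^\star\|^2$, summing over the $N$ entries and letting $\sigma_0\to\infty$ proves (11). ∎
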